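# A SHORT PROOF OF LINEAR CONVERGENCE OF THE MATRIX SPLITTING METHOD FOR THE SYMMETRIC POSITIVE DEFINITE SECOND-ORDER CONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang [*SIAM J. Optim.*, 24 (2014), pp. 1178–1205] proved that the matrix splitting method for the second-order cone linear complementarity problem converges linearly, provided that the matrix is symmetric positive definite, the splitting is regular, and the subproblems are solved within a prescribed relative tolerance. We give a short proof under the same hypotheses. Once its multiplier is held fixed, a step of the method is a step of the ordinary splitting iteration for a linear system. That iteration contracts the energy norm, and one line of inequalities carries the contraction over to the objective values of the cone problem. No error bound is needed, and the rate estimate uses only that the cone is closed and convex. The contraction factor is explicit and holds at every step taken from a feasible point. For exact steps, it can be replaced by the squared energy norm of the linear iteration matrix.

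**Key words.** second-order cone, linear complementarity problem, regular splitting, energy norm, linear convergence

**AMS subject classifications.** 90C33, 65K05, 65F10

## 1. Introduction.

Fix a symmetric positive definite matrix $M\in\mathbb{R}^{n\times n}$ and a vector $\mathbf q\in\mathbb R^n$. The second-order cone linear complementarity problem (SOCLCP) asks for a vector $\mathbf x$ with

$$\mathbf x\in\mathcal K,\qquad M\mathbf x+\mathbf q\in\mathcal K,\qquad \langle \mathbf x,M\mathbf x+\mathbf q\rangle=0. \tag{1.1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbb R^n$ and $\mathcal K^l=\{(t,\mathbf w)\in\mathbb R\times\mathbb R^{l-1}:\|\mathbf w\|\le t\}$. Since $\mathcal K$ is a self-dual closed convex cone, (1.1) is the optimality condition of the strongly convex program

$$\min_{\mathbf x\in\mathcal K}\ f(\mathbf x):=\tfrac12\langle \mathbf x,M\mathbf x\rangle+\langle \mathbf q,\mathbf x\rangle. \tag{1.2}$$

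It therefore has exactly one solution, which we call $\mathbf x^*$.

A matrix splitting method writes $M=B+C$ and solves a sequence of complementarity problems with the more convenient matrix $B$. Such methods are classical for the nonnegative orthant [2], where Luo and Tseng [5] established linear convergence. Hayashi, Yamaguchi, Yamashita, and Fukushima [4] applied them to (1.1) and proved convergence for exact steps. Zhang and Yang [13, Theorem 3.10] then showed that, for a regular splitting and suitably inexact steps, the values of $f$ converge Q-linearly and the iterates converge R-linearly. Their proof first obtains convergence by compactness. It then uses an error bound for the natural residual, a division of the blocks of $\mathbf x^*$ into four types, and the strong semismoothness of the projection onto $\mathcal K^l$.

Shorter routes come from the theory of descent methods; see [6, 11, 1] and [7, section 5.3]. The shortest earlier argument known to us is that of Yuan, Zheng, Shen, and Ghanem [12, Lemma 1, Theorems 1 and 4]. It is stated for exact steps of successive overrelaxation (SOR) type with a separable nonsmooth term, but it adapts readily to (1.1). It begins with an inequality comparing the new objective value with the value at a test point. Testing at the old iterate bounds the decrease from below by a multiple of the squared step length. Testing at $\mathbf x^*$ and maximizing a concave quadratic bounds the remaining gap from above by another multiple. The two bounds are then merged into a recursion. All these proofs estimate the gap of the constrained problem in terms of the step length, and most of the convergence analysis in [13] is spent on that estimate.

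Our proof does not make this estimate. Subtract from $f$ the affine function determined by the multiplier of the current subproblem. The resulting quadratic lies below $f$ on $\mathcal K$ and agrees with $f$ at the new iterate, and for this quadratic the step is an *unconstrained* splitting step. The theorem thus reduces to its special case for linear systems. For exact steps, that case is the energy norm form of the classical Householder–John theorem (see [8]); we prove it in full, with the inexactness included. The saving in length is large compared with [13] and modest compared with [12]. The main simplification over [12] is in structure: all estimation takes place in a linear equation, while the constraint and $\mathbf x^*$ enter only through the signs of two inner products. In particular, any contraction factor for the linear iteration passes to (1.1) with no further calculation.

Related ideas have appeared elsewhere. Taylor, Hendrickx, and Glineur [9] showed that the proximal gradient method has the same worst-case rate as the gradient method when the smooth term is strongly convex. Uschmajew and Vandereycken [10] also analyze one step by viewing it as a step of a simpler method; they change the metric, whereas we change the linear term. The recent preprint [14] determines the sharp energy contraction factor of successive subspace correction for composite quadratic problems and, for block Gauss–Seidel, compares it with that of the linear method. We have seen only excerpts from its abstract and introduction, so we do not compare proofs with it, and we claim no priority for the sharp factor in section 3.3.

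Section 2 states the algorithm and the hypotheses. Sections 3.1 and 3.2 contain the whole proof, and section 3.3 shows that the reduction loses nothing in the one-step factor. Section 4 concludes.

**Notation.** Vectors are set in bold, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. The energy norm is $\|\mathbf x\|_M:=\langle\mathbf x,M\mathbf x\rangle^{1/2}$, with induced matrix norm $\|A\|_M$. The smallest eigenvalue of $M$ is $\lambda>0$, so that

$$\lambda\|\mathbf x\|^2\le\|\mathbf x\|_M^2\quad\text{and}\quad\lambda\|\mathbf x\|_M^2\le\|M\mathbf x\|^2 .$$

The Euclidean projection onto $\mathcal K$ is $\Pi_{\mathcal K}$.

## 2. The matrix splitting algorithm.

The algorithm and its hypotheses are those of [13, section 2].

**Definition 2.1.** A splitting $M=B+C$ is *regular* if the smallest eigenvalue $\gamma$ of the symmetric part of $B-C$ is positive.

Neither $B$ nor $C$ has to be symmetric. From now on we fix a regular splitting and a tolerance

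$$0\le\zeta<\gamma/2. \tag{2.1}$$

In [13] this range is written as $\zeta=\gamma/2-\epsilon$ with $\epsilon\in(0,\gamma/2]$.

**Algorithm 1.** Start from any $\mathbf x^0\in\mathbb R^n$. For $r=0,1,\dots$, find $\mathbf x^{r+1}$ and an error vector $\mathbf h^r$ such that

$$\mathbf x^{r+1}=\Pi_{\mathcal K}(\mathbf x^{r+1}-\mathbf y^r),\qquad\text{where}\quad \mathbf y^r:=B\mathbf x^{r+1}+C\mathbf x^r+\mathbf q-\mathbf h^r, \tag{2.2}$$

and

$$\|\mathbf h^r\|\le\zeta\|\mathbf x^{r+1}-\mathbf x^r\|. \tag{2.3}$$

We call $\mathbf y^r$ the *multiplier* of the step. The matrix $2B=M+(B-C)$ is positive definite, and a variational inequality with a positive definite matrix over a nonempty closed convex set has a unique solution [3, Theorem 2.3.3]. Hence a step with $\mathbf h^r=\mathbf 0$ is always available. Our analysis applies to every sequence satisfying (2.2) and (2.3).

## 3. Convergence analysis.

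### 3.1. Preliminary facts.

The projection satisfies $\langle\mathbf w-\Pi_{\mathcal K}(\mathbf w),\mathbf z-\Pi_{\mathcal K}(\mathbf w)\rangle\le0$ for all $\mathbf w\in\mathbb R^n$ and $\mathbf z\in\mathcal K$. Thus (2.2) and the optimality of $\mathbf x^*$ give, respectively,

$$\langle\mathbf y^r,\mathbf z-\mathbf x^{r+1}\rangle\ge0\quad\text{and}\quad\langle M\mathbf x^*+\mathbf q,\mathbf z-\mathbf x^*\rangle\ge0\qquad\forall\,\mathbf z\in\mathcal K. \tag{3.1}$$

Since $f$ is quadratic, for all $\mathbf z,\mathbf u\in\mathbb R^n$ we have

$$f(\mathbf z)-f(\mathbf u)-\langle M\mathbf u+\mathbf q,\mathbf z-\mathbf u\rangle=\tfrac12\|\mathbf z-\mathbf u\|_M^2. \tag{3.2}$$

The contraction factor will be

$$\theta:=1-\frac{\lambda(\gamma-2\zeta)}{(\|B\|+\zeta)^2}. \tag{3.3}$$

By (2.1), $\theta<1$. Also $\theta\ge0$, because $2B=M+(B-C)$ gives $\|B\|\ge(\lambda+\gamma)/2\ge\sqrt{\lambda\gamma}$.

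Our only lemma concerns two successive errors of the splitting iteration for a linear system. Its proof is the classical energy computation with an error term added.

**Lemma 3.1.** *If $\mathbf e,\mathbf e^+\in\mathbb R^n$ satisfy $\|B\mathbf e^++C\mathbf e\|\le\zeta\|\mathbf e^+-\mathbf e\|$, then $\|\mathbf e^+\|_M^2\le\theta\|\mathbf e\|_M^2$.*

*Proof.* Put $\mathbf d=\mathbf e^+-\mathbf e$ and $\mathbf h=B\mathbf e^++C\mathbf e$. Then $M\mathbf e=\mathbf h-B\mathbf d$ and $M\mathbf e^+=\mathbf h+C\mathbf d$. As $M$ is symmetric,

$$\|\mathbf e\|_M^2-\|\mathbf e^+\|_M^2=-\langle\mathbf d,M\mathbf e+M\mathbf e^+\rangle=\langle\mathbf d,(B-C)\mathbf d-2\mathbf h\rangle\ge(\gamma-2\zeta)\|\mathbf d\|^2 .$$

The last term is at least $(1-\theta)\|\mathbf e\|_M^2$, because $\lambda\|\mathbf e\|_M^2\le\|M\mathbf e\|^2\le(\|B\|+\zeta)^2\|\mathbf d\|^2$. ∎

### 3.2. Linear convergence.

We can now prove [13, Theorem 3.10], with explicit constants.

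**Theorem 3.2.** *Let $M$ be symmetric positive definite, let $M=B+C$ be a regular splitting, and let $0\le\zeta<\gamma/2$. Let $\{\mathbf x^r\}$ be generated by Algorithm 1, and let $\theta\in[0,1)$ be given by (3.3). Whenever $\mathbf x^r\in\mathcal K$, and in particular for every $r\ge1$,*

$$f(\mathbf x^{r+1})-f(\mathbf x^*)\le\theta\,\big(f(\mathbf x^r)-f(\mathbf x^*)\big). \tag{3.4}$$

*Moreover, for every $r\ge1$,*

$$\tfrac{\lambda}{2}\|\mathbf x^r-\mathbf x^*\|^2\le f(\mathbf x^r)-f(\mathbf x^*)\le\theta^{\,r-1}\big(f(\mathbf x^1)-f(\mathbf x^*)\big). \tag{3.5}$$

*Thus $f(\mathbf x^r)\to f(\mathbf x^*)$ Q-linearly and $\mathbf x^r\to\mathbf x^*$ R-linearly.*

*Proof.* Fix $r$ with $\mathbf x^r\in\mathcal K$, and define

$$L(\mathbf z):=f(\mathbf z)-\langle\mathbf y^r,\mathbf z-\mathbf x^{r+1}\rangle .$$

By (3.1), $L\le f$ on $\mathcal K$. Let $\mathbf u\in\mathbb R^n$ solve $M\mathbf u+\mathbf q=\mathbf y^r$. By (3.2), $L(\mathbf z)-L(\mathbf u)=\frac12\|\mathbf z-\mathbf u\|_M^2$ for all $\mathbf z$, and so $L(\mathbf u)\le L(\mathbf x^*)\le f(\mathbf x^*)$.

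The definition of $\mathbf y^r$ now reads

$$B(\mathbf x^{r+1}-\mathbf u)+C(\mathbf x^r-\mathbf u)=\mathbf h^r .$$

By (2.3), Lemma 3.1 applies to $\mathbf e=\mathbf x^r-\mathbf u$ and $\mathbf e^+=\mathbf x^{r+1}-\mathbf u$. It gives $L(\mathbf x^{r+1})-L(\mathbf u)\le\theta\,(L(\mathbf x^r)-L(\mathbf u))$. Therefore

$$f(\mathbf x^{r+1})=L(\mathbf x^{r+1})\le\theta L(\mathbf x^r)+(1-\theta)L(\mathbf u)\le\theta f(\mathbf x^r)+(1-\theta)f(\mathbf x^*),$$

which is (3.4).

Iterating (3.4) gives the right inequality in (3.5). The left one follows from (3.2) with $(\mathbf z,\mathbf u)=(\mathbf x^r,\mathbf x^*)$ and the second inequality in (3.1). ∎

The same proof applies without change when $\mathcal K$ is any nonempty closed convex set and $\mathbf x^*$ is the minimizer in (1.2).

### 3.3. The best one-step factor.

This subsection is a by-product and is not needed for Theorem 3.2. For the given $B$, $C$, and $\zeta$, let $\theta^*\in[0,\theta]$ be the least nonnegative constant that can replace $\theta$ in Lemma 3.1.

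**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, inequalities (3.4) and (3.5) hold with $\theta^*$ in place of $\theta$. No smaller nonnegative constant makes (3.4) valid for all $\mathbf q$ and all steps of Algorithm 1 taken from a point of the cone $\mathcal K$. If $\zeta=0$, then $\theta^*=\|B^{-1}C\|_M^2$.*

*Proof.* The proof of Theorem 3.2 uses only that $\theta$ lies in $[0,1)$ and satisfies Lemma 3.1. This gives the first assertion.

For the second, take any pair $\mathbf e,\mathbf e^+$ satisfying the hypothesis of Lemma 3.1. Let $\mathbf u$ be a positive multiple of an interior point of $\mathcal K$, large enough that $\mathbf x^0:=\mathbf u+\mathbf e$ and $\mathbf x^1:=\mathbf u+\mathbf e^+$ lie in $\mathcal K$. Set $\mathbf q=-M\mathbf u$ and $\mathbf h^0=B\mathbf e^++C\mathbf e$. Then $\mathbf y^0=\mathbf 0$, so (2.2) and (2.3) hold for $r=0$. Furthermore, $\mathbf x^*=\mathbf u$ and $f(\mathbf z)-f(\mathbf x^*)=\frac12\|\mathbf z-\mathbf u\|_M^2$. Hence any constant that is valid in (3.4) for all $\mathbf q$ and all such steps is also valid in Lemma 3.1.

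Finally, for $\zeta=0$ the hypothesis of Lemma 3.1 says exactly that $\mathbf e^+=-B^{-1}C\mathbf e$. ∎

The optimality concerns a single step; the asymptotic rate on a particular problem may be better.

As an example, consider the lower triangular block SOR method of [13, section 4.3] with exact steps and a common relaxation parameter $\omega\in(0,2)$. Its matrix $B$ is the strictly lower triangular part of $M$ plus $\omega^{-1}$ times the diagonal of $M$. So $\theta^*$ is the squared energy norm of the ordinary point SOR iteration matrix, whatever the number and sizes of the cones.

## 4. Conclusion.

For a symmetric positive definite matrix, a regular splitting, and a tolerance $0\le\zeta<\gamma/2$, the linear convergence theorem of Zhang and Yang follows from the energy estimate for linear systems. Each step of Algorithm 1 is an unconstrained splitting step for a quadratic that lies below $f$ on $\mathcal K$ and touches it at the new iterate. This quadratic changes from step to step, but its Hessian is always $M$, so one contraction factor serves for all steps.
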